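\documentclass[11pt]{amsart}
\usepackage{amssymb,tikz-cd,hyperref}

\newcommand{\dbl}[1]{\mathbb{#1}}
\newcommand{\proto}{\nrightarrow}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Rel}{\mathbb{R}\mathbf{el}}
\newcommand{\Ord}{\mathbb{O}\mathbf{rd}}
\newcommand{\Prof}{\mathbb{P}\mathbf{rof}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{con}[thm]{Construction}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Implication and Ends in Double-Categorical Database Schemas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cartesian equipment with dependent products and strong tabulators is shown to be locally cartesian closed if and only if it has \emph{ends}, meaning that the external product with each identity proarrow has a right adjoint. Such an equipment has ends whenever its objects have loose duals. This extends Lambert's theorem on double ologs to schemas that are neither locally posetal nor discrete. Ends are not automatic: we construct a counterexample that is even locally posetal, cocartesian and globally distributive. It is also shown that global distributivity localizes in every cartesian and cocartesian equipment, without Frobenius reciprocity. Finally, a cartesian and cocartesian equipment with dependent products and strong tabulators is a first-order fibration, possibly with non-posetal fibers, exactly when its objects are discrete. No distributive law is needed for this.
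\end{abstract}

\maketitle

\section{Introduction}

The logic of the double-categorical database schemas of \cite{LP25,Lam26} is developed here for arbitrary cartesian equipments. A schema in those references, called a \emph{double olog}, is a finitely presented `double category of relations' \cite{Lam22}. It is thus a cartesian equipment that is locally posetal and whose objects are discrete in the sense of Carboni and Walters \cite{CW87}. Lambert proves that a double olog with strong tabulators and with dependent products satisfying Beck-Chevalley has cartesian closed hom categories \cite[Theorem 11.2]{Lam26}. He deduces that it is a first-order fibration if it is also cocartesian and globally distributive \cite[Corollary 14.2]{Lam26}.

The two standing assumptions exclude natural kinds of data. Local posetality rules out tables with repeated rows, and discreteness rules out ordered types such as dates. The last section of \cite{Lam26} asks for a theory without these limitations and for an account of the part played in it by compactness. For implication, we give an exact answer. What is required is a further quantifier, an \emph{end}, which binds a variable occurring on both sides of a proarrow. Given dependent products and strong tabulators, ends and implications are interdefinable. Compactness is one source of ends, but they can exist without it.

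This leaves the question of whether ends come for free from the other hypotheses. They do in relations, spans, order ideals and profunctors, and propositions $x\proto 1$ always admit implication. Nevertheless the answer is negative. Our counterexample consists of pairs of time-stamped databases agreeing up to a bounded error in their clocks. Joins, divisions and tabulators respect such agreement, and implication does not.

The derivation of implication from universal quantification and comprehension is classical for fibrations; see \cite{Law70}, \cite[Proposition 10.5.4]{Jac99} and \cite{MR13}. Its relational counterparts are the division allegories of \cite{FS90} and the closed bicategories of spans of \cite{Day74}. Hoshino and Nasu \cite{HN25} characterize double categories of relations relative to stable factorization systems. Nasu \cite[Corollary 4.17]{Nas25} shows that the cartesian equipments arising from elementary existential fibrations are exactly those with discrete objects. The discrete case of our results, even without local posetality, is therefore close to the classical theory, and the principal novelty lies outside that case. Our argument from duals follows the pattern of the closedness of convolution \cite{Day70,DS97}. The closed double categories of \cite{Nie24,AV24} have right adjoints to products globally, and in particular have function types. Ends are a fiberwise condition and do not require these.

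The main results can be summarized as follows.
\begin{enumerate}
\item A cartesian equipment with dependent products and strong tabulators is locally cartesian closed iff it has ends, iff its identity proarrows are exponentiable (Theorem~\ref{thm:main}). No local posetality, discreteness or Beck-Chevalley condition is assumed.
\item For such an equipment these conditions hold if every object has a dual, in particular if every object is discrete (Corollary~\ref{cor:compact}). A second sufficient condition makes no mention of duals (Proposition~\ref{prop:function}).
\item The conditions can fail, even when the equipment is also locally posetal, cocartesian and globally distributive (Theorem~\ref{thm:counter}).
\item Global distributivity localizes in every cartesian and cocartesian equipment (Theorem~\ref{thm:dist}). This removes the Frobenius hypothesis from \cite[Theorem 13.2, Remark 13.3]{Lam26}.
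\item A cartesian and cocartesian equipment with dependent products and strong tabulators is a first-order fibration iff its objects are discrete (Corollary~\ref{cor:fol}). Global distributivity is neither needed nor implied.
\end{enumerate}
Notation follows \cite{Lam26}. The basic theory of equipments is taken from \cite{Shu08} and that of cartesian double categories from \cite{Ale18}. Finite presentability plays no role: it is not assumed in the theorems or claimed for the examples.

\tableofcontents

\part{Ends \& Cartesian Closedness}

This part determines when a cartesian equipment with dependent products and strong tabulators has implication. We first recall division, then introduce ends and prove the main theorem. The last two sections give sufficient conditions for ends and an equipment without them.

\section{Equipments \& Division}\label{sec:prelim}

Throughout, $\dbl D$ is a cartesian equipment. Its category of objects and tight arrows is $\dbl D_0$, and its category of proarrows and cells is $\dbl D_1$. The hom category $\dbl D(x,y)$ consists of proarrows $x\proto y$ and globular cells. Loose composition $\odot$ is written in diagrammatic order, and composition in $\dbl D_0$ and $\dbl D_1$ in the usual order. A tight arrow $f$ has a companion $f_!$ and a conjoint $f^*$. Restriction and its left adjoint, extension, are
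\[
(f,g)^*p=f_!\odot p\odot g^*,\qquad\qquad \coprod_{f,g}m=f^*\odot m\odot g_!.
\]
Their universal cells are the \emph{cartesian} and \emph{opcartesian} cells over $(f,g)$.

The product is a pseudo double functor, so there are natural \emph{interchange} isomorphisms
\[
(m\odot m')\times(n\odot n')\cong(m\times n)\odot(m'\times n'),\qquad \id_x\times\id_y\cong\id_{x\times y}.
\]
For the same reason it preserves companions, conjoints, and cartesian and opcartesian cells \cite[\S 6]{Shu08}. We suppress its associativity and unit isomorphisms. Each hom category has finite products, given by
\begin{equation}\label{eq:meet}
m\wedge n=(\Delta,\Delta)^*(m\times n),\qquad\qquad \top=(!,!)^*\id_1,
\end{equation}
and restriction preserves them. A proarrow $m$ is \textbf{exponentiable} if $m\wedge-$ has a right adjoint $m\supset-$. If all proarrows are exponentiable, $\dbl D$ is \textbf{locally cartesian closed}.

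\begin{defi}
The equipment $\dbl D$ has \textbf{dependent products} if each $(f,g)^*$ has a right adjoint $\prod_{f,g}$. It is \textbf{closed} if all the functors $r\odot-$ and $-\odot r$ have right adjoints, the \textbf{divisions} $r\triangleright-$ and $-\triangleleft r$. It has \textbf{strong tabulators} if each $m\colon x\proto y$ receives a universal cell $\id_{Tm}\to m$ from an identity proarrow and this cell is opcartesian. Writing $d\colon Tm\to x$ and $c\colon Tm\to y$ for its legs, we then have $m\cong d^*\odot c_!$.
\end{defi}

\begin{lem}\label{lem:closed}
A closed equipment has dependent products. An equipment with dependent products and strong tabulators is closed.
\end{lem}
\begin{proof}
The first statement holds because restriction is given by composition. For the second, write $r\cong d^*\odot c_!$. Then
\[
r\odot-\cong\coprod_{d,1}(c,1)^*(-),\qquad\qquad -\odot r\cong\coprod_{1,c}(1,d)^*(-),
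\]
and both are composites of left adjoints.
\end{proof}

We shall also need mates. Pasting a cell $\alpha\colon r'\to r$ over $(f,g)$ with the structure cells of the conjoints gives its \textbf{mate}
\[
\alpha^\flat\colon f^*\odot r'\to r\odot g^*.
\]
The mate of a composite is pasted from the mates of its factors, and invertible cells have invertible mates. Up to interchange, the mate of a product is the product of the mates. A commutative square of tight arrows
\begin{equation}\label{eq:square}
\begin{tikzcd}
\cdot\ar[r,"u"]\ar[d,"v"']&\cdot\ar[d,"w"]\\
\cdot\ar[r,"s"']&\cdot
\end{tikzcd}
\end{equation}
gives a cell $u_!\to s_!$ over $(v,w)$. The square is \textbf{exact} if the mate $v^*\odot u_!\to s_!\odot w^*$ is invertible. Products of exact squares are exact, as are squares in which two parallel sides are identities.

\begin{defi}\label{def:discrete}
An object $z$ is \textbf{discrete} if the square with $u=v=\Delta_z$, $w=1\times\Delta_z$ and $s=\Delta_z\times1$ is exact.
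\end{defi}

This is the condition of \cite{CW87} in the locally posetal case, and is called \emph{Frobenius} in \cite{WW08,Nas25}. Reversing the order of the factors identifies the square with its transpose. So for discrete $z$ the transpose is exact too, and
\begin{equation}\label{eq:frob}
(\Delta\times1)_!\odot(1\times\Delta)^*\cong\Delta^*\odot\Delta_!\cong(1\times\Delta)_!\odot(\Delta\times1)^*.
\end{equation}

\section{Ends}

A dependent product along a projection binds a variable on one side of a proarrow. The following operation binds a variable occurring on both sides at once.

\begin{defi}
An object $z$ \textbf{has ends} if for all objects $a$ and $b$ the functor
\[
\id_z\times-\colon\dbl D(a,b)\to\dbl D(z\times a,z\times b)
\]
has a right adjoint $\int_z$. We say that $\dbl D$ has ends if every object does.
\end{defi}

\begin{exa}\label{exa:courier}
In the equipment $\Prof$ of small categories and profunctors, $\int_zp$ is the usual end $(i,j)\mapsto\int_tp((t,i),(t,j))$. Let $\Ord$ be the equipment of posets, monotone maps and \emph{ideals}, that is, relations closed downward in the source and upward in the target. There the end is the formula $\forall t.\,p((t,i),(t,j))$. For instance, let Day be $\{1<2<3\}$, let Courier be unordered, and consider the table
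\[
\begin{tabular}{|l|c|c|c|}
\hline\multicolumn{4}{|c|}{\bf Earliest Delivery}\\
\hline {\bf Courier}&{\bf Sent day 1}&{\bf Sent day 2}&{\bf Sent day 3}\\
\hline Rider&1&2&3\\
\hline Barge&1&3&3\\
\hline
\end{tabular}
\]
It defines an ideal $p\colon\text{Day}\times\text{Courier}\proto\text{Day}$, read as \emph{can deliver by}. The query $\int_{\text{Day}}p$ returns the couriers who always offer same-day delivery, namely Rider alone.
\end{exa}

In $\Rel$ one would compute this query by moving both Day columns to the same side, restricting along the diagonal and quantifying. In $\Ord$ the columns have opposite variance, so they cannot be identified in that way. The next lemma shows how to identify them using a local product instead.

\begin{lem}\label{lem:identity}
Given objects $z,a,b$, put $w=z\times a\times b$, with projections
\[
u\colon w\to z\times a,\qquad v\colon w\to z\times b,\qquad \alpha\colon w\to a,\qquad\beta\colon w\to b.
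\]
In any cartesian equipment there is an isomorphism, natural in $n\colon a\proto b$,
\[
\id_z\times n\;\cong\;\coprod_{u,v}\bigl(\id_w\wedge(\alpha,\beta)^*n\bigr).
\]
\end{lem}
\begin{proof}
By \eqref{eq:meet}, the local product on the right is the restriction of $\id_w\times n$ along $\langle1,\alpha\rangle$ and $\langle1,\beta\rangle$. Reorder the factors so that $\id_w\times n$ becomes $\id_z\times\id_a\times n\times\id_b$. The two arrows then become $1_z\times\Delta_a\times1_b$ and $1_z\times1_a\times\Delta_b$. Moreover $u=1_z\times1_a\times e_b$ and $v=1_z\times e_a\times1_b$, where $e_a$ and $e_b$ are the arrows to $1$. The first factor is an identity throughout. By interchange, the right side of the statement is thus $\id_z\times N$, where $N$ is
\[
(\id_a\times e_b^*)\odot(\Delta_{a!}\times\id_b)\odot(\id_a\times n\times\id_b)\odot(\id_a\times\Delta_b^*)\odot(e_{a!}\times\id_b).
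\]
Interchange lets the first two factors pass one another, and likewise the last two. Hence
\begin{align*}
N&\cong\Delta_{a!}\odot(\id_{a\times a}\times e_b^*)\odot(\id_a\times n\times\id_b)\odot(e_{a!}\times\id_{b\times b})\odot\Delta_b^*\\
&\cong\Delta_{a!}\odot(e_{a!}\times n\times e_b^*)\odot\Delta_b^*\\
&\cong\Delta_{a!}\odot(e_a\times1)_!\odot n\odot(1\times e_b)^*\odot\Delta_b^*\\
&\cong n.
\end{align*}
The last step uses $(e_a\times1)\Delta_a=1$ and $(1\times e_b)\Delta_b=1$. Every step is natural in $n$.
\end{proof}

\section{Cartesian Closedness via Ends}

Lemma~\ref{lem:identity} will produce ends from implications. In the other direction we have the following.

\begin{lem}\label{lem:factor}
In a closed cartesian equipment, any proarrow that factors through an object with ends is exponentiable.
\end{lem}
\begin{proof}
Let $m\cong r\odot s$ with $r\colon x\proto z$ and $s\colon z\proto y$, where $z$ has ends. By \eqref{eq:meet} and interchange,
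\begin{equation}\label{eq:factor}
m\wedge n\cong\Delta_!\odot(r\times\id_x)\odot(\id_z\times n)\odot(s\times\id_y)\odot\Delta^*
\end{equation}
naturally in $n$. This is $\id_z\times-$ followed by composition with fixed proarrows. All these functors have right adjoints.
\end{proof}

\begin{thm}\label{thm:main}
Let $\dbl D$ be a cartesian equipment with dependent products and strong tabulators, or more generally any closed cartesian equipment. The following are equivalent:
\begin{enumerate}
\item $\dbl D$ is locally cartesian closed;
\item every identity proarrow is exponentiable;
\item $\dbl D$ has ends.
\end{enumerate}
When they hold, ends and exponentials determine one another by
\[
\int_zp\cong\prod_{\alpha,\beta}\bigl(\id_w\supset(u,v)^*p\bigr),\qquad
m\supset p\cong\int_{Tm}(d\times1,c\times1)^*\prod_{\Delta,\Delta}p.
\]
The first formula uses the notation of Lemma~\ref{lem:identity}. The second applies to any $m$ having a strong tabulator, with legs $d$ and $c$.
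\end{thm}
\begin{proof}
By Lemma~\ref{lem:closed}, in either case $\dbl D$ is closed and has dependent products. Evidently (1) implies (2). Given (2), Lemma~\ref{lem:identity} writes $\id_z\times-$ as the composite of the three left adjoints $(\alpha,\beta)^*$, $\id_w\wedge-$ and $\coprod_{u,v}$. Composing their right adjoints gives (3) and the first formula. Given (3), apply Lemma~\ref{lem:factor} to $m\cong\id_x\odot m$ to obtain (1). Finally, with $r=d^*$ and $s=c_!$, the isomorphism \eqref{eq:factor} reads
\[
m\wedge n\cong(\Delta,\Delta)^*\coprod_{d\times1,\,c\times1}(\id_{Tm}\times n).
\]
Taking right adjoints gives the second formula.
\end{proof}

Part of the conclusion holds with no assumption about ends.

\begin{cor}\label{cor:onesided}
In a closed cartesian equipment, $\dbl D(x,y)$ is cartesian closed as soon as one of $x$ and $y$ has ends. In particular $\dbl D(x,1)$ and $\dbl D(1,y)$ are always cartesian closed.
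\end{cor}
\begin{proof}
Every $m\colon x\proto y$ factors through both $x$ and $y$, so Lemma~\ref{lem:factor} applies. The object $1$ has ends because $\id_1\times-$ is an equivalence.
\end{proof}

\begin{rem}
Suppose that $\dbl D$ is locally posetal and has strong tabulators. Then Lambert's formula
\[
m\wedge n=\coprod_{d,c}\bigl(\id_{Tm}\wedge(d,c)^*n\bigr),
\]
which he derives from Frobenius reciprocity, is valid without it. The inequality $\geq$ follows from $\id_{Tm}\leq(d,c)^*m$. For $\leq$, let $S$ be the tabulator of $m\wedge n$. Its legs are $dh$ and $ch$ for some $h\colon S\to Tm$, and $\coprod_{h,h}\id_S\leq\id_{Tm}\wedge(d,c)^*n$. Now apply $\coprod_{d,c}$ and use the strength of $S$. So discreteness is needed in the original proof only to make identities exponentiable.
\end{rem}

\section{Compactness \& Function Types}

We give two sources of ends. The first is a weak form of compactness, which requires no coherence conditions and no action of the duality on tight arrows.

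\begin{defi}
A \textbf{dual} of $z$ is an object $z^\circ$ with proarrows $\eta\colon1\proto z^\circ\times z$ and $\epsilon\colon z\times z^\circ\proto1$ for which there exist globular isomorphisms
\[
(\id_z\times\eta)\odot(\epsilon\times\id_z)\cong\id_z,\qquad
(\eta\times\id_{z^\circ})\odot(\id_{z^\circ}\times\epsilon)\cong\id_{z^\circ}.
\]
\end{defi}

\begin{exa}\label{exa:selfdual}
In $\Prof$ and $\Ord$, opposites are duals. A discrete object is its own dual, with $\eta={!^*}\odot\Delta_!$ and $\epsilon=\Delta^*\odot{!_!}$ \cite{CW87,WW08}. Indeed, by \eqref{eq:frob} the first composite above is
\[
(1\times{!})^*\odot(1\times\Delta)_!\odot(\Delta\times1)^*\odot({!}\times1)_!
\cong(1\times{!})^*\odot\Delta^*\odot\Delta_!\odot({!}\times1)_!\cong\id_z.
\]
The second is treated in the same way using the other half of \eqref{eq:frob}.
\end{exa}

\begin{prop}\label{prop:dual}
In a closed cartesian equipment, every object with a dual has ends.
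\end{prop}
\begin{proof}
Define $\Phi\colon\dbl D(z\times a,y)\rightleftarrows\dbl D(a,z^\circ\times y)\colon\Psi$ by
\[
\Phi p=(\eta\times\id_a)\odot(\id_{z^\circ}\times p),\qquad
\Psi q=(\id_z\times q)\odot(\epsilon\times\id_y).
\]
Interchange and the duality isomorphisms give natural isomorphisms
\begin{align*}
\Psi\Phi p&\cong(\id_z\times\eta\times\id_a)\odot(\epsilon\times\id_z\times\id_a)\odot p\cong p,\\
\Phi\Psi q&\cong q\odot(\eta\times\id_{z^\circ}\times\id_y)\odot(\id_{z^\circ}\times\epsilon\times\id_y)\cong q.
\end{align*}
So $\Phi$ is an equivalence. Take $y=z\times b$. For $n\colon a\proto b$ we have
\[
\Phi(\id_z\times n)\cong\eta\times n\cong n\odot(\eta\times\id_b).
\]
Globular cells $\id_z\times n\to p$ therefore correspond naturally to globular cells $n\to\Phi p\triangleleft(\eta\times\id_b)$.
\end{proof}

\begin{cor}\label{cor:compact}
A cartesian equipment with dependent products and strong tabulators is locally cartesian closed if every object has a dual, and in particular if every object is discrete.
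\end{cor}
\begin{proof}
Combine Lemma~\ref{lem:closed}, Proposition~\ref{prop:dual}, Example~\ref{exa:selfdual} and Theorem~\ref{thm:main}.
\end{proof}

This contains \cite[Theorem 11.2]{Lam26}. It applies equally to spans of sets, which are not locally posetal, to $\Ord$, which is not discrete, and to $\Prof$, which is neither. But duals are not necessary.

\begin{exa}\label{exa:wf}
Restrict $\Ord$ to well-founded posets. These are closed under finite products and subposets, and the hom categories are unchanged. We thus get a cartesian equipment with dependent products, strong tabulators and ends. Suppose that the ordinal $\omega$ had a dual $y$ in it. By the equivalence $\Phi$, the down-sets of $\omega$ would be order isomorphic to the up-sets of $y$. The latter would form a chain, so $y$ would be linearly ordered, hence well-ordered. But a well-order has no infinite strictly increasing sequence of up-sets, whereas $\omega$ has such a sequence of down-sets.
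\end{exa}

The second source of ends abstracts the fact that the homs of a functor category are ends. Recall that the \emph{tight 2-category} $\mathcal T$ of $\dbl D$ has the tight arrows as 1-cells, and the cells $\id_t\to\id_w$ over $(f,g)$ as 2-cells $f\Rightarrow g$. Say that $z$ has \textbf{function types} if for each $w$ there is an arrow $\mathrm{ev}\colon z\times w^z\to w$ inducing isomorphisms of categories $\mathcal T(t,w^z)\cong\mathcal T(z\times t,w)$.

\begin{prop}\label{prop:function}
Let $\dbl D$ be a cartesian equipment with strong tabulators in which every proarrow is a restriction of an identity proarrow. Then every object with function types has ends.
\end{prop}
\begin{proof}
Let $n\colon a\proto b$, $h\colon a\to w^z$ and $k\colon b\to w^z$. Taking the product with $\id_z$ and composing with $\id_{\mathrm{ev}}$ gives a function, natural in $n$,
\[
\{n\to\id_{w^z}\text{ over }(h,k)\}\longrightarrow
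\{\id_z\times n\to\id_w\text{ over }(\mathrm{ev}(1\times h),\mathrm{ev}(1\times k))\}.
\]
It is bijective when $n$ is an identity, by the definition of function types. For general $n$, the tabulating cell $\tau\colon\id_{Tn}\to n$ and the cell $1_{\id_z}\times\tau$ are both opcartesian. Precomposing with them identifies the function for $n$ with the function for $\id_{Tn}$. So it is always bijective.

Now write $p\colon z\times a\proto z\times b$ as $(i,j)^*\id_w$, and let $h$ and $k$ be the transposes of $i$ and $j$. The bijection is then one between globular cells $n\to(h,k)^*\id_{w^z}$ and globular cells $\id_z\times n\to p$. Hence $\int_zp=(h,k)^*\id_{w^z}$.
\end{proof}

\section{A Schema without Implication}

We now show that the conditions of Theorem~\ref{thm:main} can fail. The idea is to keep two replicas of a time-stamped database and to allow them to disagree by a bounded delay. Comparison up to a shift is borrowed from the theory of interleavings; see \cite{dSMS18}.

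\begin{con}[Clocked Posets]
A \emph{clocked poset} is a poset with an order automorphism $x\mapsto x+1$ such that $x\leq x+1$. Write $x+k$ for its iterates, where $k\in\mathbb Z$. Let $\dbl E$ be the following equipment. Its objects are clocked posets, and its tight arrows are equivariant monotone maps. Its proarrows are the ideals $p$ such that $p(x,y)$ iff $p(x+1,y+1)$. Cells and composition are as in $\Ord$. Thus $\id_X$ is the order relation, $f_!(x,y)$ means $fx\leq y$, and $f^*(y,x)$ means $y\leq fx$.

Products with the diagonal action and disjoint unions make $\dbl E$ cartesian, cocartesian and globally distributive. (The last two notions are recalled in Section~\ref{sec:dist}.) Local meets and joins are intersections and unions. The equipment is closed, since the relations
\[
(r\triangleright q)(y,z)\iff\forall x\,\bigl(r(x,y)\Rightarrow q(x,z)\bigr),\quad
(q\triangleleft s)(x,y)\iff\forall z\,\bigl(s(y,z)\Rightarrow q(x,z)\bigr)
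\]
are again invariant ideals.

Define the \emph{shift} $S^kp$ by $(S^kp)(x,y)\iff p(x,y+k)$. Then $S^kp\subseteq S^{k+1}p$, and invariance gives
\[
S^kp\odot q=S^k(p\odot q)=p\odot S^kq.
\]
Also $S^k(p*q)=S^kp*S^kq$ when $*$ is any of $\times,+,\cap,\cup$. Write $p\preceq q$ if $p\subseteq S^kq$ for some $k$. This is a preorder, and by these identities $\odot,\times,+,\cap,\cup$ are monotone for it. Identify $p$ with $q$ when $p\preceq q\preceq p$. The result is a poset-enriched category $\mathcal Q$ of clocked posets and classes of proarrows, on which $\times$ and $+$ are functors.

The passage to $\mathcal Q$ preserves finite local meets and joins, and the adjunctions $f_!\dashv f^*$. It also preserves divisions, because
\[
r\odot n\subseteq S^kq\iff r\odot S^{-k}n\subseteq q\iff n\subseteq S^k(r\triangleright q),
\]
and likewise for $\triangleleft$.
\end{con}

\begin{con}[Replicas]\label{con:replicas}
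An object of $\dbl S$ is a triple $X=(X_0,X_1,e_X)$ of two clocked posets and an isomorphism $e_X\colon X_0\to X_1$ in $\mathcal Q$. A pair of proarrows $p_i\colon X_i\proto Y_i$ of $\dbl E$ is \emph{matched} if
\[
p_0\odot e_Y=e_X\odot p_1\quad\text{in }\mathcal Q.
\]
The proarrows of $\dbl S$ are the matched pairs. Note that these are pairs of actual relations, not of classes. The tight arrows are the pairs $(f_0,f_1)$ of tight arrows of $\dbl E$ whose companions are matched. The cells are pairs of cells, and all compositions are componentwise.

The maps $p\mapsto e_X^{-1}\odot p\odot e_Y$ are order isomorphisms $\mathcal Q(X_0,Y_0)\cong\mathcal Q(X_1,Y_1)$ respecting composition and identities. They therefore preserve finite meets and joins, divisions and right adjoints. Consequently:
\begin{itemize}
\item[$(*)$] Matched pairs include $\id$, $\top$ and $\bot$, and are closed under $\odot$, $\cap$, $\cup$, $\triangleright$ and $\triangleleft$. The conjoints of a tight arrow of $\dbl S$ are matched.
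\end{itemize}
In particular $\dbl S$ is a locally posetal closed equipment.
\end{con}

\begin{thm}\label{thm:counter}
The equipment $\dbl S$ is locally posetal, cartesian, cocartesian and globally distributive, and it has dependent products and strong tabulators. It is not locally cartesian closed.
\end{thm}
\begin{proof}
Dependent products exist because $\dbl S$ is closed. The remaining structure is computed componentwise. In each case we must supply the isomorphism $e$ and check that the structural and induced arrows are tight arrows of $\dbl S$. The universal properties and the interchange laws are then inherited from $\dbl E$.

\emph{Products.} Put $e_{X\times Y}=e_X\times e_Y$ and $e_1=\id$. Products of matched pairs are matched, since $\times$ is a functor on $\mathcal Q$. The companions of the arrow to $1$, of the projections and of a pairing $\langle f,g\rangle$ are respectively
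\[
\top,\qquad \id\times\top,\qquad\top\times\id,\qquad(f_!\odot\pi_1^*)\cap(g_!\odot\pi_2^*).
\]
These are matched by $(*)$.

\emph{Coproducts.} Put $e_{X+Y}=e_X+e_Y$ and $e_\emptyset=\id$. Sums of matched pairs are matched. The first injection satisfies $\iota_{1!}\odot(e_X+e_Y)=e_X\odot\iota_{1!}$ already on representatives, and similarly for the second. The companions of the arrow from $\emptyset$ and of a copairing $[f,g]$ are $\bot$ and $(\iota_1^*\odot f_!)\cup(\iota_2^*\odot g_!)$, which are matched by $(*)$. The distributor is componentwise invertible. Its inverse is a tight arrow of $\dbl S$, since the companion of the inverse of an arrow is the conjoint of that arrow.

\emph{Tabulators.} Let $p\colon X\proto Y$ be a matched pair and put $e=e_X\times e_Y$. The strong tabulator of $p_i$ in $\dbl E$ is the clocked subposet
\[
t_i\colon T_i=\{(x,y)\mid p_i(x,y)\}\hookrightarrow X_i\times Y_i.
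\]
As $t_i$ is an order embedding, $t_{i!}\odot t_i^*=\id$. Put $k_i=t_i^*\odot t_{i!}$. This relates $(x,y)$ to $(x',y')$ iff some element of $T_i$ lies between them. That happens iff $x\leq x'$, $y\leq y'$ and $p_i(x,y')$, a witness being $(x,y')$. Thus
\[
k_i=\id\cap(\pi_{1!}\odot p_i\odot\pi_2^*),
\]
and $(*)$ gives $k_0\odot e=e\odot k_1$ in $\mathcal Q$. Define $e_T=t_{0!}\odot e\odot t_1^*$ and $e_T'=t_{1!}\odot e^{-1}\odot t_0^*$. In $\mathcal Q$ we have
\[
e_T\odot t_{1!}=t_{0!}\odot e\odot k_1=t_{0!}\odot k_0\odot e=t_{0!}\odot e.
\]
It follows that $e_T\odot e_T'=t_{0!}\odot t_0^*=\id$, and symmetrically $e_T'\odot e_T=\id$. So $T=(T_0,T_1,e_T)$ is an object of $\dbl S$, and the last display says that $t\colon T\to X\times Y$ is a tight arrow. Given a cell $\id_W\to p$ over $(f,g)$, there are unique $h_i$ with $t_ih_i=\langle f_i,g_i\rangle$. The companions $h_{i!}=\langle f_i,g_i\rangle_!\odot t_i^*$ are matched by $(*)$. Hence $T$ is a tabulator of $p$. It is strong because its components are.

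\emph{Failure of implication.} Let $Z=(\mathbb Z,\mathbb Z,\id)$, with the usual order and successor. An invariant ideal $\mathbb Z\proto\mathbb Z$ is determined by the set of differences $x-y$ of related pairs, which is a down-set of $\mathbb Z$. So the invariant ideals are $\bot$, $\top$ and the shifts $S^k\id$. They form three classes in $\mathcal Q$, with all the shifts in one class. Writing $(i,j)$ for $(S^i\id,S^j\id)$, we obtain
\[
\dbl S(Z,Z)=\{\bot\}\cup\mathbb Z^2\cup\{\top\},
\]
where $\mathbb Z^2$ has the product order and $\id_Z=(0,0)$. The solutions $n$ of
\[
(0,0)\wedge n\leq(0,-1)
\]
are $\bot$ and the pairs $(i,j)$ with $j\leq-1$. As $i$ is unbounded, there is no greatest solution. Hence $\id_Z$ is not exponentiable.
\end{proof}

\begin{rem}
Computed in each replica separately, the missing implication would be $\top$ in the first and $S^{-1}\id$ in the second. A discrepancy of one tick has become unbounded. All the constructions preserve countability, so the example can be taken essentially small. By Corollary~\ref{cor:onesided}, the failure cannot be seen on propositions $X\proto1$.
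\end{rem}

\part{Distributivity \& First-Order Logic}

This part concerns the remaining connectives and their stability under substitution. Distributivity turns out to localize without discreteness. Stability of implication, on the other hand, is equivalent to discreteness.

\section{Distributivity}\label{sec:dist}

A double category is \textbf{cocartesian} if its diagonal and its double functor to the terminal double category have pseudo left adjoints $+$ and $\emptyset$. Then $\dbl D_0$ and $\dbl D_1$ have finite coproducts, preserved by source and target, and satisfying interchange with loose composition and identities. Following \cite[Construction 13.1]{Lam26}, a cartesian and cocartesian equipment is \textbf{globally distributive} if the canonical cells
\[
\Gamma\colon(m\times p)+(m\times q)\to m\times(p+q)
\]
are invertible in $\dbl D_1$. The nullary law, that $m\times\id_\emptyset$ is initial, then follows as in any distributive category \cite[\S3]{CLW93}.

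A finite family of globular cells $p_i\to s$ is the same as a cell $\sum_ip_i\to s$ over the codiagonals. The family is therefore a coproduct in its hom category exactly when this cell is opcartesian. In particular a cocartesian equipment has finite local coproducts, as observed in \cite[\S12]{Lam26}.

\begin{thm}\label{thm:dist}
In a globally distributive cartesian and cocartesian equipment, each of $\times$, $\odot$ and $\wedge$ preserves finite local coproducts in each variable. So do the restriction functors. In particular the canonical cell
\[
(m\wedge p)\vee(m\wedge q)\to m\wedge(p\vee q)
\]
is invertible.
\end{thm}
\begin{proof}
Let $p_i\to s$ be a finite coproduct in $\dbl D(x,y)$. Put $P=\sum_ip_i$, with its opcartesian cell $\kappa\colon P\to s$ over $(\nabla,\nabla)$. The cell induced by the family $m\times p_i\to m\times s$ is the invertible distributor followed by $1_m\times\kappa$, so it is opcartesian. Thus $m\times-$ preserves the coproduct, and by symmetry so does $-\times m$.

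Now let $r\colon w\proto x$, and let $\alpha\colon\sum_ir\to r$ be its codiagonal. The cell induced by the family $r\odot p_i\to r\odot s$ is
\[
\sum_i(r\odot p_i)\;\cong\;\Bigl(\sum_ir\Bigr)\odot P\xrightarrow{\;\alpha\odot\kappa\;}r\odot s.
\]
We must show that $\alpha\odot\kappa$ is opcartesian. The globular cell corresponding to it is
\[
\nabla^*\odot\Bigl(\sum_ir\Bigr)\odot P\odot\nabla_!\xrightarrow{\;\alpha^\flat\odot1\;}r\odot\nabla^*\odot P\odot\nabla_!\longrightarrow r\odot s.
\]
The second arrow is invertible because $\kappa$ is opcartesian. It remains to see that $\alpha^\flat$ is invertible. Put $K=\sum_i1$. Global distributivity gives $\sum_ir\cong r\times\id_K$, and identifies $\alpha$ with the projection
\[
1_r\times\id_{!}\colon r\times\id_K\to r\times\id_1.
\]
The mates of $1_r$ and $\id_!$ are composites of unit isomorphisms. Hence the mate of their product is invertible, and so is $\alpha^\flat$.

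Thus $r\odot-$ preserves the coproduct. Reversing all proarrows preserves the hypotheses and gives the statement for $-\odot r$. Finally, restriction is composition with a companion and a conjoint, and $m\wedge-$ is $m\times-$ followed by a restriction.
\end{proof}

The theorem applies to $\dbl S$, whose hom lattices are therefore distributive although not all Heyting.

\section{Discreteness \& Frobenius}

We now regard $\dbl D$ as a bifibration over $\mathcal B=\dbl D_0\times\dbl D_0$. Objects of $\mathcal B$ are denoted $I,J$, and restriction along an arrow $u$ of $\mathcal B$ is written $k[u]$. Restrictions along arrows built from projections are also indicated by variables.

A square \eqref{eq:square} in $\mathcal B$ satisfies \textbf{Beck-Chevalley} if the canonical cells $\coprod_v(k[u])\to(\coprod_wk)[s]$ are invertible. Equivalently, for every opcartesian $k\to k'$ over $w$, the induced cell $k[u]\to k'[s]$ over $v$ is opcartesian. A square in $\mathcal B$ is a pair of squares in $\dbl D_0$. Its canonical cell is obtained by composing $k$ on the left with the mate of the first square, and on the right with the mate of the transpose of the second.

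In particular, Beck-Chevalley always holds for \textbf{product squares}, in which $u$ and $s$ have the form $f\times1$, and $v$ and $w$ have the form $1\times g$. For the components of such a square, and their transposes, are products of squares with two parallel identity sides.

Two cells $\kappa\colon m\to m'$ and $\lambda\colon n\to n'$ over $f$ induce $\kappa\wedge\lambda\colon m\wedge n\to m'\wedge n'$ over $f$. The arrow $f$ satisfies \textbf{Frobenius reciprocity} if $\kappa\wedge\lambda$ is opcartesian whenever $\kappa$ is opcartesian and $\lambda$ is cartesian. This says that the canonical cells $\coprod_f(m\wedge n'[f])\to(\coprod_fm)\wedge n'$ are invertible. Such arrows are closed under composition.

The next proposition is essentially known \cite{WW08,Nas25}. We include a proof because the canonical cells matter when $\dbl D$ is not locally posetal. The argument is the one from type theory using transport and contractibility of singletons.

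\begin{prop}\label{prop:frobenius}
In a cartesian equipment the following are equivalent:
\begin{enumerate}
\item every object is discrete;
\item for all $I,J$ in $\mathcal B$, Beck-Chevalley holds for the square with $u=v=1_I\times\Delta_J$, $w=1_I\times1_J\times\Delta_J$ and $s=1_I\times\Delta_J\times1_J$;
\item every arrow of $\mathcal B$ satisfies Frobenius reciprocity.
\end{enumerate}
\end{prop}
\begin{proof}
Under (1), the components of the square in (2) and their transposes are products of exact squares, so (2) holds. Conversely take $I=(1,z\times z)$, $J=(z,1)$ and $k=\id_{z\times z}$ in (2). The canonical cell is then the mate in Definition~\ref{def:discrete}. So (1) and (2) are equivalent. For the rest, let $\rho\colon\top_J\to\delta$ be opcartesian over $\Delta_J$.

Assume (3), and let $k$ lie over $I\times J\times J$. Reciprocity applied to $1_\top\times\rho$ shows that the canonical cell $k\to k(a,b_0,b)\wedge\delta(b,b')$ over $w$ is opcartesian. Its restriction along $u$ and $s$ is the canonical cell $k(a,b,b)\to k(a,b,b)\wedge\delta(b,b')$ over $v$, which is opcartesian for the same reason. This proves (2).

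For the converse, note first that any projection $r\colon I\times J\to I$ satisfies reciprocity. Indeed, let $\kappa$ be opcartesian over $r$ and let $\lambda\colon n[r]\to n$ be cartesian. Then $\kappa\times1_n$ is opcartesian, and $\kappa\wedge\lambda$ is its restriction across the product square of $\Delta_I$ and $J\to1$. Any $f\colon I\to J$ is its graph $g=\langle1,f\rangle$ followed by a projection. Assuming (2), it thus suffices to treat $g$.

Put $\delta_f=\delta[f\times1]$. The cell $\rho$ induces a cell $\top_I\to\delta_f$ over $g$. For $k$ over $I\times J$, let
\[
\sigma_k\colon k[g]\to k\wedge\delta_f
\]
be the cell over $g$ whose components are the cartesian cell and $k[g]\to\top_I\to\delta_f$. We show that it is opcartesian. Put $\tilde k=k[g][r]$, and use $rg=1$ to identify $m[r][g]$ with $m$ for $m$ over $I$.

\emph{Transport.} Apply (2) to the opcartesian cell $1_k\times\rho$, once as stated and once with the two variables of $\delta$ exchanged. We obtain opcartesian cells over $1\times\Delta$,
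\[
k\to k(a,b)\wedge\delta(b,b')\qquad\text{and}\qquad k\to k(a,b')\wedge\delta(b,b').
\]
Their codomains are thus isomorphic under $k$. The isomorphism commutes with the projections to $\delta(b,b')$, since the two cells have the same second component. Restricting it along $(a,b')\mapsto(a,fa,b')$ gives a globular isomorphism
\[
\tau_k\colon\tilde k\wedge\delta_f\to k\wedge\delta_f
\]
that commutes with the projections to $\delta_f$ and satisfies $\tau_k\sigma_{\tilde k}=\sigma_k$.

\emph{Singletons.} The cell $\delta\to\top_J$ over the first projection is opcartesian, because its composite with the opcartesian $\rho$ is an identity. By Beck-Chevalley for the product square of $f$ and $J\to1$, the cell $\delta_f\to\top_I$ over $r$ is opcartesian. By reciprocity for $r$, so is the projection $m[r]\wedge\delta_f\to m$, for any $m$ over $I$. This projection has $\sigma_{m[r]}$ as a section. It follows that precomposition with $\sigma_{m[r]}$,
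\begin{equation}\label{eq:precomp}
\{\text{globular cells }m[r]\wedge\delta_f\to k\}\longrightarrow\{\text{cells }m\to k\text{ over }g\},
\end{equation}
is bijective when $k$ has the form $m'[r]$. In that case both sides are identified with the globular cells $m\to m'$.

\emph{Conclusion.} Let $k$ be arbitrary, and let $e\colon n\to\delta_f$ be any cell, lying over some $h$. Then $\theta\mapsto\pi_1\tau_k\langle\theta,e\rangle$ is a bijection from cells $n\to\tilde k$ over $h$ to cells $n\to k$ over $h$, natural in $(n,e)$. Apply this to the projection $m[r]\wedge\delta_f\to\delta_f$ and to its composite with $\sigma_{m[r]}$. Since \eqref{eq:precomp} is bijective for $\tilde k$, it is bijective for $k$. Hence every $\sigma_{m[r]}$ is opcartesian, and so is every $\sigma_k=\tau_k\sigma_{\tilde k}$.

Finally, up to isomorphism any opcartesian cell over $g$ is some $\sigma_{m[r]}$. If $\lambda\colon n[g]\to n$ is cartesian, then $\sigma_{m[r]}\wedge\lambda$ is $\sigma_{m[r]\wedge n}$ up to reordering the factors. It is therefore opcartesian, which proves (3).
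\end{proof}

\begin{rem}
The squares in (2) are pullbacks. Requiring Beck-Chevalley for \emph{all} pullbacks thus already forces discreteness, as noted in \cite{HN25}. This is why no such condition is imposed in Theorem~\ref{thm:main}. The equipment $\dbl S$ satisfies Beck-Chevalley for product squares, but by Corollary~\ref{cor:compact} it cannot satisfy it for all pullbacks.
\end{rem}

\section{First-Order Fibrations}

We can now say exactly which cartesian equipments interpret first-order logic through their source-target fibration.

\begin{defi}
A cartesian equipment is a \textbf{first-order fibration} if
\begin{enumerate}
\item its hom categories are cartesian closed and have finite coproducts;
\item restriction preserves this structure;
\item restriction has left and right adjoints, both satisfying Beck-Chevalley for product squares.
\end{enumerate}
\end{defi}

Given exponentials, restriction preserves them iff Frobenius reciprocity holds, since the two comparison transformations are conjugate. Product squares include those used for simple quantifiers and for equality. So in the locally posetal case, such an equipment is a first-order fibration in the sense of \cite[Definition 4.2.1]{Jac99}, which is the sense used in \cite{Lam26}.

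\begin{thm}\label{thm:fol}
A cartesian equipment is a first-order fibration if and only if it is closed, it has finite local coproducts, and all its objects are discrete.
\end{thm}
\begin{proof}
Assume the three conditions. The hom categories are cartesian closed by Example~\ref{exa:selfdual}, Proposition~\ref{prop:dual} and Theorem~\ref{thm:main}. Restriction has both adjoints, so it preserves finite products and coproducts. It preserves exponentials by Proposition~\ref{prop:frobenius}. The left adjoints satisfy Beck-Chevalley for product squares and their transposes. Taking conjugates gives the condition for the right adjoints.

Conversely, a first-order fibration has finite local coproducts and satisfies Frobenius reciprocity, so its objects are discrete by Proposition~\ref{prop:frobenius}. It remains to prove closedness. The external product
\[
m\times n\cong(\pi_1,\pi_1)^*m\wedge(\pi_2,\pi_2)^*n
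\]
is a left adjoint in each variable. Let $r\colon x\proto y$ and $n\colon y\proto z$, and let $\eta,\epsilon$ be the self-duality of $y$ from Example~\ref{exa:selfdual}. By interchange,
\begin{align*}
r\odot n&\cong r\odot(\id_y\times\eta)\odot(\epsilon\times\id_y)\odot n\\
&\cong(\id_x\times\eta)\odot(r\times\id_y\times n)\odot(\epsilon\times\id_z).
\end{align*}
The outer factors in the last line are composites of companions and conjoints. Composing with them is thus a sequence of restrictions and extensions, all of which are left adjoints. So $r\odot n$ is a left adjoint in each variable.
\end{proof}

\begin{cor}\label{cor:fol}
A cartesian and cocartesian equipment with dependent products and strong tabulators is a first-order fibration if and only if all its objects are discrete.
\end{cor}
\begin{proof}
It is closed by Lemma~\ref{lem:closed}, and it has finite local coproducts by Section~\ref{sec:dist}. Apply Theorem~\ref{thm:fol}.
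\end{proof}

Local posetality, global distributivity and the Beck-Chevalley assumption can thus all be removed from \cite[Corollary 14.2]{Lam26}. Removing global distributivity admits new examples even among `double categories of relations'.

\begin{exa}
A \emph{finite closure space} is a finite set with a family of closed subsets that contains the empty set and the whole set and is stable under intersection. A map is continuous if preimages of closed sets are closed. The closed sets of a product are the products of closed sets, and those of a coproduct are the sums of closed sets.

Form the equipment of finite closure spaces, continuous maps and arbitrary relations between underlying sets. Finite limits and coproducts are computed on underlying sets. So this is a cocartesian `double category of relations' with dependent products satisfying Beck-Chevalley for all pullbacks. A relation, regarded as a subspace of the product, is its own strong tabulator. Corollary~\ref{cor:fol} therefore applies. But for $x=1+1$, every subset of $x+x$ is closed, while the diagonal of $x\times(1+1)$ is not. Hence the distributor $x+x\to x\times(1+1)$ is not invertible.
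\end{exa}

\section{Conclusion \& Prospectus: The Role of Ends}

For cartesian equipments with dependent products and strong tabulators, we have obtained the implications
\[
\text{all objects discrete}\;\Longrightarrow\;\text{all objects have duals}\;\Longrightarrow\;\text{ends exist}.
\]
The last condition is equivalent to the existence of implication. The first is equivalent to the existence of implication stable under all substitutions. The first arrow cannot be reversed, by $\Ord$, and neither can the second, by Example~\ref{exa:wf}. The last condition can fail, by Theorem~\ref{thm:counter}.

This bears on the elementary axiomatization of profunctors proposed in \cite[\S15]{Lam26}. Distributive cartesian and cocartesian structure, dependent products and strong tabulators do not by themselves give implication between two-sided relations. Adding duals is enough, and adding ends is exactly enough. We have not studied the proof theory of ends. In particular, we leave open whether freely adjoining them to a schema is conservative for the queries that it could already express.

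\end{document}
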